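# Tight Bounds on Truncation, Discretization and Partitioning for the Bayesian Thresholding Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian thresholding bandit problem, a policy spends $Q\ge n$ queries on $n$ Bernoulli arms and then guesses which means exceed $1/2$. The approximation scheme of Peng, Qin, Wei and Zhou caps the queries per arm, confines the query counts to a grid, and divides the budget among groups of arms. We determine how far each restriction can be pushed, in the worst case, at a loss of $\epsilon$ in accuracy. For uniform priors and $Q=\Omega(\epsilon^{-4})$, the optimal cap is $\Theta(\epsilon^{-2})$, the optimal grid has $\Theta(\epsilon^{-2/3})$ points, and the optimal group size is $\Theta(\epsilon^{-2})$. One policy attains all three bounds. When $n=\Omega(\epsilon^{-4})$ arms share a Beta prior that may depend on $\epsilon$, the worst-case grid size becomes $\Theta(\epsilon^{-1})$. We also show that few arms can need exponentially more adaptivity than many. For a Beta prior and a per-arm budget depending on $\epsilon$, two arms need $\Omega(\epsilon^{-1/3})$ rounds of data-dependent batches, while $O(\ln^2\epsilon^{-1})$ rounds suffice for $\Omega(\epsilon^{-4})$ arms.

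## 1 Introduction

The Bayesian thresholding bandit problem (BTBP) models budget allocation in crowd labeling [Chen et al., 2015]. Each task is a Bernoulli arm whose mean is drawn from a known prior, and each query buys one vote. The goal is to label as large a fraction of the tasks correctly as possible, in expectation.

Peng et al. [2020] gave a polynomial-time approximation scheme for the BTBP with $Q=\Omega(\epsilon^{-4}\ln^3\epsilon^{-1})$. Their analysis, written for uniform priors, shows that three restrictions on policies each cost $O(\epsilon)$ in accuracy. The restrictions are natural apart from that algorithm. They limit how many votes a task receives, how often its votes are reviewed, and how many tasks share a budget. Peng et al. give no lower bounds for them.

We find the optimal worst-case order of all three parameters for uniform priors, in the same large-budget regime (Theorem 1).

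| Restriction | Peng et al. [2020] | This paper |
|---|---|---|
| Queries per arm | $O(\epsilon^{-2}\ln^2\epsilon^{-1})$ | $\Theta(\epsilon^{-2})$ |
| Grid points | $O(\epsilon^{-1}\ln\epsilon^{-1})$ | $\Theta(\epsilon^{-2/3})$ |
| Arms per group | $O(\epsilon^{-4}\ln^3\epsilon^{-1})$ | $\Theta(\epsilon^{-2})$ |

The main work is the lower bound for grids. It holds even if each arm has its own grid, tailored to the instance. The proof shows that the optimal one-arm stopping time has substantial probability in every short interval of a long window, so no sparse grid can follow it.

Two further results show what the exponent $2/3$ depends on. The first concerns the prior. In the worst case over common Beta priors, with many arms, the right grid size is $\Theta(\epsilon^{-1})$ (Theorem 8). The second concerns fixing the grid in advance. With data-dependent batch sizes, many arms need only $O(\ln^2(Q/(n\epsilon)))$ rounds. However, two arms with a suitable Beta prior still need $\Omega(\epsilon^{-1/3})$ rounds (Theorem 9). We do not claim that Theorem 9 is tight. All our lower bounds concern classes of policies and allow unlimited computation.

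**Related Works.** Our benchmark is the Lagrangian relaxation, which Hu and Frazier [2016] applied to crowd labeling. Its one-arm problem is a Bayesian sequential test of composite hypotheses [Sobel, 1953, Bather, 1962], and we use a monotonicity theorem of Ekström and Wang [2022] for such tests. Dupuis and Wang [2005] studied the loss from equally spaced stopping times for diffusions. Schmitz [1993] and Bartroff [2007] studied tests with data-dependent group sizes.

For bandits, limits on batches and switches have been studied for regret [Perchet et al., 2016, Gao et al., 2019, Simchi-Levi and Xu, 2019]. Tuynman and Degenne [2025] treat batches in pure exploration, including thresholding. Those bounds concern frequentist regret or sample complexity, whereas we measure the additive distance to the Bayes optimum.

**Organisation.** Section 2 defines the problem and its relaxation. Section 3 treats uniform priors. Section 4 treats general Beta priors and data-dependent batches. Section 5 lists open questions.

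## 2 Bayesian Thresholding Bandit Problem

The means $\theta_1,\dots,\theta_n$ are drawn independently from a common Beta prior. A query to arm $i$ returns $+1$ with probability $\theta_i$ and $-1$ otherwise. A policy $f$ makes at most $Q$ adaptive queries and then guesses, for each $i$, whether $\theta_i>1/2$. We may assume it makes the guess with the larger posterior probability.

Let $\mathsf{val}(f)$ be the expected fraction of correct guesses, and let $\mathrm{OPT}$ be its maximum. We call $f$ *$\epsilon$-optimal* if $\mathsf{val}(f)\ge\mathrm{OPT}-\epsilon$. Throughout, $q=Q/n\ge1$.

**Definition 1.** A policy is

1. *$M$-bounded* if it queries each arm at most $M$ times;
2. *$K$-gridded* if it fixes in advance a set of at most $K$ positive integers for each arm, and queries the arm in batches after each of which its query count lies in that set;
3. *$P$-partitioned* if it splits the arms in advance into groups of size at most $P$, and obeys fixed group budgets whose sum is at most $Q$;
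4. an *$R$-round* policy if it makes its queries in at most $R$ rounds, choosing all queries of a round from the outcomes of earlier rounds.

Choices made in advance may be random and may depend on the instance.

### 2.1 The One-Arm Relaxation

For one arm, let $S_t$ be the sum of the first $t$ outcomes, and call $Z_t=(t,S_t)$ its *state*. Let $\mathrm{err}(Z_t)$ be the posterior probability of a wrong guess. It is a supermartingale. A *rule* is a randomized stopping time $\tau$ with finite mean, and its *error* is $\mathbb E\,\mathrm{err}(Z_\tau)$. Define
$$\rho(x)=\inf\{\mathbb E\,\mathrm{err}(Z_\tau):\mathbb E\tau\le x\}.$$
This function is convex and nonincreasing.

A policy induces a rule $\tau_i$ on arm $i$, since the outcome sequences of the other arms are independent randomness. Choosing $i$ uniformly at random gives
$$\mathrm{OPT}\le1-\rho(q).\tag{1}$$

For a *price* $c>0$, the *risk* of a rule is $\mathbb E\,\mathrm{err}(Z_\tau)+c\,\mathbb E\tau$. Let $\mathrm{reg}(\tau)$ be its excess over the least risk.

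**Fact** (Ekström and Wang [2022], Theorems 3.3 and 5.2, Remark 3.5 and Section 6.2). *For Bernoulli observations, the least remaining risk at time $t$ is a function $V(t,\pi)\le\min\{\pi,1-\pi\}$ of the posterior probability $\pi\in(0,1)$ of one hypothesis. It is concave in $\pi$ and nondecreasing in $t$. The first time $\tau_c$ at which $V=\min\{\pi,1-\pi\}$ is an optimal rule. At each time, the values of $S_t$ at which it continues form an interval.*

Suppose $q=\mathbb E\tau_c$. Then the least risk is $\rho(q)+cq$, so every policy satisfies
$$1-\rho(q)-\mathsf{val}(f)=\frac1n\Big(\sum_i\mathrm{reg}(\tau_i)+c\,\mathbb E\Big[Q-\sum_i\tau_i\Big]\Big).\tag{2}$$

### 2.2 Notations

The letters $\kappa$ and $C$ denote positive absolute constants, which may change between occurrences. We assume $\epsilon$ is smaller than a suitable absolute constant. We write $\Pr_0$ and $\mathbb E_0$ for fair coin outcomes, and put $\varphi(t,s)=\Pr_0[S_t=s]$. At every state, Stirling's formula gives
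$$\frac{\kappa}{\sqrt{t+1}}\exp\Big(-\frac{s^2}{t+1}\Big)\le\varphi(t,s)\le\frac C{\sqrt{t+1}}.\tag{3}$$

The rest of this subsection concerns the uniform prior. Here $S_t$ is uniform on its $t+1$ values, and paths with the same endpoint are equally likely. From $(t,s)$, the next outcome is $+1$ with probability $(t+2+s)/(2t+4)$. By the binomial formula for the Beta distribution function, the posterior probability $p(t,s)$ of $\theta<1/2$ satisfies
$$p(t,s)=\Pr\nolimits_0[S_{t+1}>s],\qquad p(t+1,s\pm1)=p(t,s)\mp\tfrac12\varphi(t+1,s\pm1).\tag{4}$$
We have $\mathrm{err}(t,s)=p(t,|s|)$. Hoeffding's inequality and summation over $s$ give, respectively,
$$\mathrm{err}(t,s)\le\exp\Big(-\frac{s^2}{2t+2}\Big),\qquad \mathbb E\,\mathrm{err}(Z_t)=\frac{\mathbb E_0[S_{t+1}^+]}{t+1}=\Theta\big((t+1)^{-1/2}\big).\tag{5}$$

A state $(t,0)$ is a *tie*. A query at a tie lowers the expected error by $g_t=\frac12\varphi(t+1,1)$, which decreases in $t$ and is $\Theta((t+1)^{-1/2})$. Any other query leaves the expected error unchanged. So the net value $U=\mathrm{err}-V$ of being allowed to continue satisfies
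$$U=\max\{0,D\},\qquad D(t,s)=g_t\mathbf 1\{s=0\}-c+\mathbb E[U(Z_{t+1})\mid Z_t=(t,s)].$$
Since $g_t\to0$, we have $U=0$ at all large times. Thus $\tau_c$ is bounded and has rational mean. Telescoping gives
$$\mathrm{reg}(\tau)=\mathbb E\Big[U(Z_\tau)+\sum_{t<\tau}(U-D)(Z_t)\Big],\tag{6}$$
in which every term is nonnegative.

By the Fact, $\pi-V(t,\pi)$ is convex and nonnegative on $(0,1/2]$ and tends to $0$ at $0$. It is therefore nondecreasing there. Using the symmetry $s\mapsto-s$, we get
$$t\le t'\ \text{ and }\ \mathrm{err}(t,s)\ge\mathrm{err}(t',s')\quad\Longrightarrow\quad U(t,s)\ge U(t',s').\tag{7}$$

The prior $\mathrm{Beta}(N,N)$, for an integer $N\ge1$, gives the same chain started at the tie $(2N-2,0)$. Identity (6) holds for it too, with the sum starting at that time.

## 3 Tight Bounds for Uniform Priors

**Theorem 1.** *Let the priors be uniform and let $Q\ge n$.*

*(a) If $Q\ge C\epsilon^{-4}$, some $\epsilon$-optimal policy is at once $C\epsilon^{-2}$-bounded, $C\epsilon^{-2/3}$-gridded and $C\epsilon^{-2}$-partitioned. All arms use one grid, which depends only on $\epsilon$.*

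*(b) Consider any one of the following classes: the $\kappa\epsilon^{-2}$-bounded, the $\kappa\epsilon^{-2/3}$-gridded, or the $\kappa\epsilon^{-2}$-partitioned policies. There are instances with arbitrarily large $n$ on which that class contains no $\epsilon$-optimal policy.*

The exponent $2/3$ arises as follows. At $q$ queries per arm, the price of a query is about $q^{-2}$. About a $1/q$ fraction of the arms stop at times spread over a window of length $q^2$. A grid with much fewer than $q^2$ points mistimes many of these arms, and so loses at least about $q^{-3}$. Setting $q^{-3}=\epsilon$ gives $q^2=\epsilon^{-2/3}$.

Section 3.1 determines the price, and Section 3.2 builds the policy. Sections 3.3 and 3.4 prove the lower bounds for grids and partitions. Section 3.5 combines these results.

### 3.1 Shape of the $\rho(\cdot)$ Curve

**Lemma 2.** *Let $x\ge1/2$, and let $-c$ be a subgradient of $\rho$ at $x$. Then $\rho(x)=\Theta(1/x)$ and $c=\Theta(1/x^2)$. Some rule $\tau$ has error $\rho(x)$ and satisfies*
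$$\mathbb E\tau=x,\qquad \mathbb E\tau^{3/2}\le Cx^2,\qquad \mathbb E\tau^2\le Cx^3.$$

**Proof.** For an integer $T\ge1$, stop at the first $t$ with $\mathrm{err}(Z_t)\le(t+1)/T$. By (5) and the uniformity of $S_t$, this rule has mean at most
$$\sum_{k=1}^{T}\frac{1+\sqrt{2k\ln(T/k)}}{k}\le C\sqrt T.$$
Its error is at most $(\mathbb E\tau+1)/T\le C/\sqrt T$. Hence $\rho(x)\le C/x$ for all $x>0$.

Conversely, suppose $\mathbb E\tau\le x$. On the first $T$ outcomes, the density of $\Pr$ with respect to $\Pr_0$ is $1/((T+1)\varphi(T,S_T))\ge\kappa/\sqrt T$. Markov's inequality therefore gives $\Pr_0[\tau>T]\le Cx/\sqrt T$, which is at most $1/4$ for a suitable $T=\Theta(x^2)$. Also $\Pr_0[|S_T|>2\sqrt T]\le1/4$. So
$$\mathbb E\,\mathrm{err}(Z_\tau)\ge\mathbb E[\mathrm{err}(Z_T);\tau\le T]\ge\kappa\Pr[\tau\le T,\ |S_T|\le2\sqrt T]\ge\kappa/x.$$
Comparing $c$ with the slopes of the chords over $[x/2,x]$ and $[x,Bx]$, for a large constant $B$, gives $c=\Theta(1/x^2)$.

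The least risk at price $c$ is $\rho(x)+cx$. Along a minimizing sequence for $\rho(x)$, the risk thus tends to this value and the mean tends to $x$. Choose $H$ so that $g_t\le c/2$ for $t\ge H$. Truncation at $H$ lowers the risk by at least $\frac c2\mathbb E(\tau-H)^+$, so it changes neither limit. The rules bounded by $H$ are the mixtures of finitely many deterministic rules. By compactness, one of them has mean $x$ and error $\rho(x)$.

This rule has least risk, so truncating it at $t$ cannot help. Thus $c\,\mathbb E(\tau-t)^+\le\frac12\Pr[\tau>t]$. Summing over $t\ge0$ gives
$$c\,\mathbb E\tau^2\le\mathbb E\tau.\tag{8}$$
Hence $\mathbb E\tau^2\le Cx^3$, and Cauchy–Schwarz bounds $\mathbb E\tau^{3/2}$. □

### 3.2 A Bounded, Gridded and Partitioned Policy

Let $M=\lfloor\epsilon^{-2}\rfloor$. Let $G$ consist of the numbers
$$t_1=1,\qquad t_{j+1}=\min\{M,\ t_j+\lceil\epsilon t_j^{3/2}\rceil\}.$$
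For $1\le y\le M$, the interval $[y,2y)$ contains $O(1/(\epsilon\sqrt y))$ of them. Summing over dyadic $y\ge\epsilon^{-2/3}$, and counting all smaller integers, gives $|G|=O(\epsilon^{-2/3})$. Rounding an integer $1\le t\le M$ up to $G$ adds at most $\epsilon t^{3/2}\le t$.

**Lemma 3.** *If $n\ge\epsilon^{-2}$, some $2\lceil\epsilon^{-2}\rceil$-partitioned policy with grid $G$ has value at least $1-\rho(q)-C\epsilon$.*

**Proof.** Let $A-1$ be the constant in the bound on $\mathbb E\tau^{3/2}$ in Lemma 2. We may assume $q\le1/(2A\epsilon)$, because lowering $q$ to this value raises $\rho$ by $O(\epsilon)$.

Take the rule $\tau$ of Lemma 2 for $x=q-A\epsilon q^2\ge q/2$. Its error is at most $\rho(q)+c(q-x)\le\rho(q)+C\epsilon$. Let $\hat\tau$ be $\min\{\tau,M\}$ rounded up to $G\cup\{0\}$. Truncation adds at most $\mathbb E\,\mathrm{err}(Z_M)=O(\epsilon)$ to the error, and rounding up adds nothing. Moreover,
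$$\mathbb E\hat\tau\le q-\epsilon q^2,\qquad\mathbb E\hat\tau^2\le Cq^3.$$

Form groups with sizes between $\epsilon^{-2}$ and $2\lceil\epsilon^{-2}\rceil$. Give a group of size $m$ the budget $\lfloor mq\rfloor$. Run independent copies of $\hat\tau$ on its arms in turn, and halt the group when the next batch does not fit.

The $j$-th arm is unfinished only if the first $j$ copies together require more than $mq$ queries. Since $\epsilon q\le1/2$,
$$mq-j\,\mathbb E\hat\tau\ge\tfrac q2\,(m-j+m\epsilon q).$$
By Chebyshev's inequality, the expected number of unfinished arms in the group is at most
$$\sum_{j=1}^m\frac{Cmq}{(m-j+m\epsilon q)^2}\le\frac C\epsilon\le C\epsilon m.$$
So unfinished arms add $O(\epsilon)$ to the average error. □

### 3.3 Lower Bound for Gridded Policies

The second claim of the next lemma is used in Section 4.

**Lemma 4.** *For every integer $K\ge1$, there are a price $c$ and an integer $N=\Theta(K)$ with the following property. Let $\tau$ be a rule whose nonzero values lie in a fixed set of size $K$. Then $\mathrm{reg}(\tau)\ge\kappa K^{-3/2}$ under the uniform prior, and $\mathrm{reg}(\tau)\ge\kappa/K$ under $\mathrm{Beta}(N,N)$. Under both priors, $\mathbb E\tau_c\ge1$.*

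Call a state *live* if $U\ge c$ there, and *dead* if $D=-c$ there. By (6), stopping at a live state costs at least $c$, and so does querying at a dead state. We first locate these states.

**Lemma 5.** *There are constants $a,\kappa_1>0$ such that the following hold for all large integers $T$ and $c=a/T$.*

1. *A state $(t,s)$ is live if $s^2\le\frac{t+1}2\ln\frac{\kappa_1}{c(t+1)}$.*
2. *A uniformly random path between two ties at times at most $T$ visits only live states with probability at least $1/2$.*
3. *For $T/2\le t\le T$, let $s_t$ be the largest $s$ for which $(t,s)$ is live. Then $1\le s_t\le C\sqrt T$, and $(t+6,s_t+6)$ is dead.*

**Proof.** *Part 1.* From $(t,s)$, query until time $4t+4$. For each of the $t+1$ even times $u\in[2t+2,4t+4)$, (3) gives
$$\Pr[S_u=0\mid S_t=s]=\varphi(u-t,s)\frac{(t+1)\varphi(t,s)}{(u+1)\varphi(u,0)}\ge\frac\kappa{\sqrt{t+1}}\exp\Big(-\frac{2s^2}{t+1}\Big).$$
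Adding the gains $g_u$ shows that $U(t,s)\ge\kappa\exp(-2s^2/(t+1))-4c(t+1)$. This proves the claim with $\kappa_1=\kappa/5$, which does not depend on $a$.

*Part 2.* Away from zero, the path steps toward zero with probability at least $1/2$. So it can be coupled with a simple random walk from the first tie whose absolute value is never smaller. By Part 1 and the maximal form of Hoeffding's inequality, the path visits a state that is not live at a time with $2^k\le t+1<2^{k+1}$ with probability at most $2(c2^{k+1}/\kappa_1)^{1/8}$. The sum over $2^k\le T+1$ is $O(a^{1/8})$. Fix $a$ small enough to make it at most $1/2$.

*Part 3.* Part 1 gives $s_t\ge1$. Let $B=\lceil\max_{u\ge T/2}g_u/(2c)\rceil=O(\sqrt T)$, and put $H(s)=c((B-|s|)^+)^2$. Away from zero, $|S|$ has nonnegative drift and the second differences of $H$ are at most $2c$. So one step raises the expectation of $H$ by at most $c$. At zero, one step lowers $H$ by $c(2B-1)\ge g_t-c$. Backward induction gives $U(t,s)\le H(s)$ for $t\ge T/2$, whence $s_t\le B$.

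If $s\ge2$ and $U(t,s)>0$, then (7) gives
$$0<U(t,s)\le U(t+1,s-1)-c\le U(t,s-2)-c.$$
Since $(t,s_t+2)$ is not live, it follows that $U(t,s_t+4)=0$.

Write $\lambda=p(t,s_t)$ and $\varphi=\varphi(t,s_t)$. As $T\to\infty$, a bounded number of steps changes $\varphi$ by a factor $1+o(1)$, uniformly in $t$. By (4), $p(t,s_t+4)=\lambda-(2+o(1))\varphi$. Again by (4), both successors of $(t+6,s_t+6)$ have error at most $\lambda-(5/2+o(1))\varphi$. By (7), both have $U=0$, so this state is dead. □

The key estimate says that the walk reaches the edge of the live region at each individual time with sufficient probability.

**Lemma 6.** *In the setting of Lemma 5, there is an even $t_0=\Theta(T)$ with $t_0\le T/8$ such that, for all $T/2\le t\le T$,*
$$\Pr[Z_0,\dots,Z_t\text{ are live},\ S_t=s_t]\ge\kappa T^{-3/2},$$
$$\Pr[Z_{t_0},\dots,Z_t\text{ are live},\ S_t=s_t\mid S_{t_0}=0]\ge\kappa T^{-1}.$$

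**Proof.** Keep the notation $\lambda,\varphi$. Since $s_t\le C\sqrt T$, we have $\lambda\ge\kappa$ and $\varphi\ge\kappa/\sqrt T$.

Condition on $S_t=s_t$, which has probability $1/(t+1)$, and reveal the path backward. From $(u,s)$ with $s>0$, it moves to $(u-1,s-1)$ with probability $(u+s)/(2u)\ge1/2$. By (4), this move raises $p$ by $\frac12\varphi(u,s)$, and the other move lowers $p$ by the same amount. So $p$ is a submartingale in reverse time until a tie is reached.

With probability at least $1/2$, the first backward step raises $p$ to $\lambda+\varphi/2$. Fix $v\le T/4$, and continue until the path reaches a tie, time $v$, or a state with $p<\lambda$. Call this a *success* if the final value of $p$ is at least $\lambda$. Conditionally on the first step, optional stopping gives
$$\lambda+\varphi/2\le\tfrac12\Pr[\text{success}]+\lambda.$$
So the first step and a success occur together with probability at least $\varphi/2$. In that case every revealed state is live, by (7). The unrevealed part is a uniformly random path to the last revealed state.

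For the first inequality, take $v=0$. A success then ends at a tie, and by Lemma 5(2) the unrevealed part is live with probability at least $1/2$. The total probability is at least $\varphi/(4(t+1))\ge\kappa T^{-3/2}$.

For the second, take $t_0=2\lfloor\delta T\rfloor$ and $v=2t_0$, for a small constant $\delta$. A success ends at a state $(u,s)$ of one of two kinds. Either $s=0$ and $u\ge2t_0$, or $u=2t_0$ and $0<s\le C\sqrt{t_0}$. The last bound follows from (5) and $p\ge\lambda\ge\kappa$, and its constant does not depend on $\delta$. In both cases,
$$\Pr[S_{t_0}=0\mid S_u=s]=\frac{\varphi(t_0,0)\varphi(u-t_0,s)}{\varphi(u,s)}\ge\frac\kappa{\sqrt T}.$$

Given this event too, we claim that the piece from $(t_0,0)$ to $(u,s)$ is live with probability at least $1/2$. In the first case, this is Lemma 5(2). In the second, apply the same coupling to the distance from $s$. By Kolmogorov's inequality, the piece stays within $2s+2\sqrt{t_0}$ of zero with probability at least $3/4$. By Lemma 5(1), all such states are live if $\delta$ is small enough.

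The joint probability is therefore at least $\kappa T^{-2}$. Dividing by $\Pr[S_{t_0}=0]=1/(t_0+1)$ finishes the proof. □

**Proof of Lemma 4.** Take $T=\Theta(K)$ large enough for Lemmas 5 and 6, with $T\ge24K$. Let $c=a/T$ and $N=t_0/2+1$. Both starting states are live, so $\mathbb E\tau_c\ge1$.

Consider the uniform prior. Let $E_t$ be the first event of Lemma 6, followed by six outcomes $+1$. Then $\Pr[E_t]\ge\kappa T^{-3/2}$. On $E_t$, the state $Z_{t+6}$ is dead, so the first state that is not live occurs at one of the times $t+1,\dots,t+6$. Hence each outcome sequence belongs to at most six of these events.

For at least $T/2-6K\ge T/4$ values of $t\in[T/2,T]$, none of $t+1,\dots,t+6$ is an allowed value of $\tau$. On $E_t$ for such a $t$, the rule either stops at a live state or queries at the dead state $Z_{t+6}$. By (6),
$$\mathrm{reg}(\tau)\ge c\cdot\frac16\cdot\frac T4\cdot\kappa T^{-3/2}\ge\kappa K^{-3/2}.$$
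For $\mathrm{Beta}(N,N)$, start at $(t_0,0)$, shift the allowed values by $t_0$, and use the second inequality of Lemma 6. The same count gives $\kappa/K$. □

### 3.4 Lower Bound for Partitioned Policies

**Lemma 7.** *If $q=7/3$, every $P$-partitioned policy has value at most $1-\rho(q)-\kappa/\sqrt P$.*

**Proof.** Take $c=0.046$. We have $g_0=1/4$, $g_2=3/16$, $g_4=5/32$ and $g_6=35/256$.

We claim that, for $t\ge2$, ties have $U=(g_t-c)^+$ and all other states have $D\le-0.0006$. In a backward induction, only the states with $|s|=1$ need checking. There
$$D(t,\pm1)=-c+\frac{t+1}{2t+4}(g_{t+1}-c)^+.$$
This equals $-0.0019$ for $t=3$, and is at most $-c+\frac12(g_6-c)<-0.0006$ for $t\ge5$. This proves the claim.

It follows that $U(1,\pm1)=\frac1{16}-\frac43c>0.001$, and $U(0,0)$ and $U(2,0)$ are larger. So $\tau_c$ queries twice, and a third time after a tie. It equals $3$ with probability $1/3$ and $2$ otherwise, so $\mathbb E\tau_c=7/3$.

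In (6), stopping before $\tau_c$ costs at least $0.001$. At least half of the queries made after $\tau_c$ are not at ties, and each of those costs at least $0.0006$. Hence every rule satisfies $\mathrm{reg}(\tau)\ge\kappa\,\mathbb E|\tau-\tau_c|$.

Condition on the groups and their budgets. Consider a group of size $m$ with budget $B$, and let $X$ be the sum of $\tau_c$ over the outcome sequences of its arms. Then $X-2m\sim\mathrm{Bin}(m,1/3)$. With sums taken over the group, the triangle inequality gives
$$\sum_i\mathrm{reg}(\tau_i)+c\,\mathbb E\Big[B-\sum_i\tau_i\Big]\ge\kappa\,\mathbb E|B-X|\ge\kappa\sqrt m\ge\frac{\kappa m}{\sqrt P}.$$
Sum over the groups and apply (2). □

### 3.5 The Tight Bounds

**Proof of Theorem 1.** (a) Suppose $Q\ge\epsilon^{-4}$. If $n\ge\epsilon^{-2}$, combine Lemma 3 with (1). Otherwise $q\ge\epsilon^{-2}$, and querying each arm $M$ times has error $O(\epsilon)$ by (5). In both cases the policy is $O(\epsilon)$-optimal and obeys all three restrictions. Rescaling $\epsilon$ proves the claim.

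(b) For fixed $q$, Lemma 3 and (1) show that $\mathrm{OPT}\to1-\rho(q)$ as $n\to\infty$.

For grids, take $c$ from Lemma 4, put $q=\mathbb E\tau_c$, and let $n$ be large with $qn$ an integer. Conditioning on the grids and using (2), every $K$-gridded policy loses at least $\kappa K^{-3/2}$.

For partitions, take $q=7/3$ and $n$ a large multiple of $3$. By Lemma 7, every $P$-partitioned policy loses at least $\kappa P^{-1/2}$.

For caps, (5) shows that an $M$-bounded policy has error at least $\kappa/\sqrt{M+1}$. It also shows that $\mathrm{OPT}\to1$ as $q\to\infty$, uniformly in $n$.

Each of these losses exceeds $\epsilon$ for the parameters in the statement. □

## 4 General Beta Priors and Data-Dependent Batches

We now allow any common Beta prior, with constants that do not depend on it. In this generality, no cap depending only on $\epsilon$ is possible. Under $\mathrm{Beta}(N,N)$, each query gains $O(N^{-1/2})$, so an $M$-bounded policy has value $\frac12+O(M/\sqrt N)$ however large the budget is. Grids and rounds can still be bounded.

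**Theorem 8.** *For any common Beta prior and $Q\ge n\ge C\epsilon^{-4}$, some $C\epsilon^{-1}$-gridded policy is $\epsilon$-optimal. For a prior $\mathrm{Beta}(N,N)$ with $N=\Theta(\epsilon^{-1})$, there are instances with arbitrarily large $n$ on which no $\kappa\epsilon^{-1}$-gridded policy is $\epsilon$-optimal.*

**Theorem 9.** *(a) For every $Q\ge C\epsilon^{-2/3}$, there is an $N=\Theta(Q\epsilon^{-2/3})$ such that, on two arms with prior $\mathrm{Beta}(N,N)$, every $\epsilon$-optimal $R$-round policy has $R\ge\kappa\epsilon^{-1/3}$.*

*(b) For any common Beta prior and $Q\ge n\ge C\epsilon^{-4}$, some $\epsilon$-optimal policy uses $O(\ln^2(q/\epsilon))$ rounds.*

Taking $q=\Theta(\epsilon^{-2/3})$ and the same prior in both parts gives the separation stated in the abstract.

### 4.1 From One Arm to Many

**Lemma 10.** *(a) Let $\delta>0$. Suppose a class of rules contains the rule $0$ and, for every price, a rule with $\mathrm{reg}\le\delta$. Then some mixture of its rules has mean at most $q$ and error at most $\rho(q)+2\delta$.*

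*(b) Let $n\ge\epsilon^{-4}$, and suppose a rule has $\mathbb E\tau\le(1+\epsilon)q$ and $\tau\le\lceil q/\epsilon\rceil$. Then some policy, which runs the batches of this rule on the arms in parallel, has error at most $\mathbb E\,\mathrm{err}(Z_\tau)+4\epsilon$.*

**Proof.** (a) Define $\bar\rho$ like $\rho$, using only these mixtures. It is convex and nonincreasing. Let $-c$ be a subgradient at $q$. If $c>0$, the given rule for this price satisfies
$$\bar\rho(q)+cq\le\mathbb E\,\mathrm{err}(Z_\tau)+c\,\mathbb E\tau\le\rho(q)+cq+\delta.$$
If $c=0$, then $q$ minimizes $\bar\rho$, and letting the price tend to $0$ again gives $\bar\rho(q)\le\rho(q)+\delta$.

(b) Skip each arm independently with probability $2\epsilon$, and run the rule on the others. Halt before any round that would exceed the budget. The total demand has mean at most $(1-\epsilon)Q$ and variance at most $\lceil q/\epsilon\rceil Q$. By Chebyshev's inequality, a halt has probability at most $2/(\epsilon^3n)\le2\epsilon$. □

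Truncating a rule of mean at most $q$ at $\lceil q/\epsilon\rceil$ adds at most $\epsilon$ to its error, by Markov's inequality. In particular, for any fixed prior and $q$, we have $\mathrm{OPT}\to1-\rho(q)$ as $n\to\infty$.

**Proof of Theorem 8.** The lower bound follows from this limit, (2), and the second claim of Lemma 4, as in Section 3.5.

For the upper bound, fix a price $c$. The proof of (8) applies to $\tau_c$ under any prior. Also $c\,\mathbb E\tau_c\le1/2$, so $c^2\mathbb E\tau_c^2\le1/2$. Use the grid
$$u_0=0,\qquad u_{j+1}=u_j+\lceil\epsilon(1+c^2u_j^2)/c\rceil,$$
ended at its first point that is at least $1/(c\epsilon)$. It has $O(1/\epsilon)$ points below $1/c$. For $1\le y\le1/\epsilon$, it has $O(1/(\epsilon y))$ points in $[y/c,2y/c)$. So it has $O(1/\epsilon)$ points in all.

Truncating $\tau_c$ at the last point adds at most $\epsilon$ to its risk. Rounding up adds at most $\epsilon(1+c^2\mathbb E\tau_c^2)\le2\epsilon$. Apply Lemma 10(a) to these rules. Truncate the resulting mixture at $\lceil q/\epsilon\rceil$, which adds one grid point, and apply Lemma 10(b). Each arm draws its rule, and thus its grid, in advance. By (1), the policy is $O(\epsilon)$-optimal, and we rescale $\epsilon$. □

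### 4.2 Two Arms Need Polynomially Many Rounds

A *run* is a maximal sequence of consecutive queries to one arm. An $R$-round policy on two arms can be executed in at most $2R$ runs, so it suffices to bound the number of runs.

We first study a limiting game. Two simple random walks $S^{(1)},S^{(2)}$ start at zero, and each of $Q$ queries advances one of them. The payoff is the final value of $|S^{(1)}|+|S^{(2)}|$. We call $|S^{(i)}|$ the *margin* of walk $i$.

**Lemma 11.** *If $Q\ge CR^2$, every strategy with at most $R$ runs falls short of the optimal expected payoff by at least $\kappa\sqrt Q/R^2$.*

**Proof.** *The cost of a wrong query.* Let $W_r(s_1,s_2)$ be the optimal payoff with $r$ queries left. Let $A_i$ be the operator that averages over one step of walk $i$, and put $\Delta_r=A_1W_{r-1}-A_2W_{r-1}$. Then
$$W_r=A_2W_{r-1}+\Delta_r^+=A_1W_{r-1}+\Delta_r^-.$$
Since $A_1$ and $A_2$ commute, we obtain a recursion of the kind used by Berry [1972]:
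$$\Delta_{r+1}=A_1\Delta_r^+-A_2\Delta_r^-,\qquad\Delta_1=\mathbf 1\{s_1=0\}-\mathbf 1\{s_2=0\}.$$

For $0\le x\le y$, let $h_k(x,y)$ be the probability that a walk from $x$ is at $0$ after $k$ steps and has never been at $\pm y$. We claim that $\Delta_r=h_{r-1}(x,y)$ when $|s_1|=x\le y=|s_2|$. This holds for $r=1$. For $x=y$, both sides vanish, the left one by symmetry. For $x<y$, the induction hypothesis gives $\Delta_r\ge0$ at all neighboring states. The recursion then reduces to $\Delta_{r+1}=A_1\Delta_r$, which is also the recursion for $h$.

Thus the shortfall of a strategy is the expected sum of $h_{r-1}(x,y)$ over its queries to the walk with the larger margin.

Put $\beta=\pi/(2y)$. For $k\ge1$ with $k\equiv x\pmod2$, the eigenfunction expansion of the killed walk is
$$h_k(x,y)=\frac2y\sum_{1\le j<y,\ j\text{ odd}}\cos^k(j\beta)\cos(j\beta x).$$
Here $|\cos(j\beta x)|\le j\cos(\beta x)$. Also $e^{u^2/2}\cos u$ decreases on $[0,\pi/2]$. So for $k\ge y^2$,
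$$\cos^k(j\beta)\le e^{-(j^2-1)\pi^2/8}\cos^k\beta.$$
The terms with $j\ge3$ then total at most half of the first term in absolute value. Finally, $\cos(\beta x)\ge(y-x)/y$. With $b=\lfloor\sqrt Q/6\rfloor$, we conclude that
$$h_k(x,y)\ge\frac{\kappa(y-x)}Q\qquad\text{if } b\le y\le2b,\quad Q/3\le k\le Q,\quad k\equiv x\ (\mathrm{mod}\ 2).\tag{9}$$

*Counting wrong queries.* The *record* is the largest margin seen so far. Consider the window that opens when the record reaches $b$. It closes when the record reaches $2b$ or after query $\lfloor Q/2\rfloor$, whichever comes first. The sum of the squared margins minus the number of queries is a martingale, so the expected closing time is at most $8b^2\le2Q/9$. Hence, with probability at least $1/2$, the record rises by $b$ within the window.

Take the part of run $j$ that lies in the window. Let $Y$ be the margin of the queried walk minus the record at the start of this part. During this part the record rises by $M_j=\max Y^+$, where $M_j=0$ if the part is empty.

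The process $(Y-2)^+$ is a submartingale that starts at zero. One query raises the expectation of its cube by at most $3(Y-1)^+$. Doob's $L^3$ inequality gives
$$\mathbb E((M_j-2)^+)^3\le C\,\mathbb E\sum(Y-1)^+,$$
where the sum is over the queries in this part.

A query with $Y\ge1$ is made to the walk with the larger margin, and has $y-x\ge Y$ and $b\le y\le2b$. Within a run $x$ is fixed, so the parity condition in (9) holds at alternate queries. A query with $Y\ge2$ that fails this condition follows one in the same part that meets it and has a $Y$-value at most one smaller. So the expected cost of this part is at least $\frac\kappa Q\mathbb E((M_j-2)^+)^3$.

With probability at least $1/2$, we have $\sum_{j\le R}M_j=b$. By Hölder's inequality, the shortfall is at least
$$\frac\kappa Q\cdot\frac{(b-2R)^3}{R^2}\ge\frac{\kappa\sqrt Q}{R^2}.\qquad\square$$

**Proof of Theorem 9(a).** We may assume a policy uses all $Q$ queries, by extending its last run. Put $\mu=2\theta-1$ and $\eta=Q/N$, and suppose $\eta\le1/2$. Under $\mathrm{Beta}(N,N)$, the variable $\mu$ is symmetric, $\mathbb E|\mu|\ge\kappa/\sqrt N$, and
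$$\mathbb E\mu^{2k}=\prod_{i=1}^k\frac{2i-1}{2N+2i-1}\le\frac{k!}{N^k}.$$
With products taken over the observed outcomes $\xi$ of arm $i$, define
$$\Lambda_i=\mathbb E_\mu\prod(1+\mu\xi),\qquad\Gamma_i=\mathbb E_\mu\Big[\mathrm{sgn}(\mu)\prod(1+\mu\xi)\Big].$$
The density of the observations with respect to fair coins is $\Lambda_1\Lambda_2$, and the posterior mean of $\mathrm{sgn}(\mu_i)$ is $\Gamma_i/\Lambda_i$. Hence
$$\mathsf{val}(f)=\tfrac12+\tfrac14\mathbb E_0\big[|\Gamma_1|\Lambda_2+|\Gamma_2|\Lambda_1\big].$$

Expand the products into monomials in the outcomes. By symmetry, $\Gamma_i$, $\Lambda_i-1$ and $\Gamma_i-\mathbb E|\mu|\,S^{(i)}$ contain only monomials of degree at least $1$, $2$ and $3$, respectively. Each is a $\Pr_0$-martingale in the arm's query count, so its second moment when the policy stops is at most its second moment at count $Q$. At that count the monomials are orthonormal, and degree $k$ contributes at most $\binom Qk k!/N^k\le\eta^k$.

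The three second moments are therefore at most $2\eta$, $2\eta^2$ and $2\eta^3$. By Cauchy–Schwarz, uniformly over policies,
$$\mathsf{val}(f)=\tfrac12+\tfrac14\mathbb E|\mu|\cdot\mathbb E_0\big[|S^{(1)}|+|S^{(2)}|\big]+O(\eta^{3/2}).$$
Compare a policy with at most $2R$ runs to the optimal strategy of the game. By Lemma 11, if $Q\ge CR^2$, it loses at least $\kappa\sqrt\eta/R^2-C\eta^{3/2}$. When $N$ is a large constant multiple of $QR^2$, this is at least $\kappa R^{-3}$. It exceeds $\epsilon$ when $R$ is a small constant multiple of $\epsilon^{-1/3}$. □

### 4.3 Many Arms Need Few Rounds

The next lemma makes no regularity assumption on the boundaries. Its use of boxes follows the walk-on-spheres idea [Muller, 1956, Binder and Braverman, 2012].

**Lemma 12.** *Let $T\ge2$ and $0<\delta<1/2$. Suppose $\mathcal C=\{(t,x)\in\mathbb Z_{\ge0}\times\mathbb R:l_t<x<u_t\}$ has no point with $t\ge T$, and let $\tau$ be the exit time of $Z_t$ from $\mathcal C$. Batch sizes can be chosen from the current state so that, with $\Pr_0$-probability at least $1-\delta$, the query count equals $\tau$ after $O(\ln^2(T/\delta))$ batches. No batch started in $\mathcal C$ ends after time $T$.*

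**Proof.** Fix a large absolute constant $j_0$, and put $L=4^{j_0}+\ln(4T/\delta)$. The *level* of $(t,s)$ is the largest $j>j_0$ for which the box
$$\{t,\dots,t+4^j\}\times[s-10\cdot2^j,\ s+10\cdot2^j]$$
lies in $\mathcal C$, or $j_0$ if there is none. There are $J=O(L)$ possible levels.

At level $j$, use a batch of size $\lceil4^j/L\rceil$. At level $j_0$, this is a single query. At a higher level, $\tau$ falls strictly inside the batch with probability at most $2e^{-50L}$, by Hoeffding's inequality. Over at most $T$ batches, these probabilities sum to less than $\delta/2$. It remains to count the batches.

*Epochs.* Divide time into consecutive epochs, starting at times $0=v_0<v_1<\cdots$. An epoch that starts at level $j$ ends after $4^j/2$ steps, or earlier if the walk has moved by $5\cdot2^j$. Call it *full* if it lasts $4^j/2$ steps.

By inclusion of boxes, the level is at least $j-1$ throughout the epoch, including its end. So at most $2L+1$ batches start in it. It thus suffices to prove $\Pr_0[\tau>v_m]\le\delta/2$ when $m$ is a large constant multiple of $L$.

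Given the past, an epoch fails to be full with probability at most $1/50$, by Kolmogorov's inequality. So at least $0.9m$ of the first $m$ epochs are full, except with probability $e^{-\kappa m}$. The level falls by at most one per epoch. Hence at least $(m-J)/2\ge0.4m$ of these epochs end at a level no higher than their starting level. Outside the exceptional event, at least $0.3m$ epochs have both properties.

Say that epoch $k$, of level $j$, is *exposed* if some point $(w,x)\notin\mathcal C$ satisfies
$$4^j/2\le w-v_k\le5\cdot4^j,\qquad|x-S_{v_k}|\le25\cdot2^j.$$
This is known at time $v_k$, and we fix such a point then. An epoch with both properties above is exposed, because the box of level $j+1$ at its end is not contained in $\mathcal C$.

Among the first $m$ epochs, *select* each exposed one unless a selected epoch of the same level $j$ began in the preceding $5\cdot4^j$ steps. Each selected epoch accounts for at most $11$ full exposed epochs. At most one selected epoch per level has $w>v_m$. So, outside the exceptional event, at least $0.3m/11-J\ge m/40$ selected epochs have $w\le v_m$.

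*A martingale.* For a selected epoch $k$ of level $j$, define
$$H_k=\begin{cases}\min\{1,\ 2^{-j}(S_w-x)^+\}&\text{if }x\ge u_w,\\ \min\{1,\ 2^{-j}(x-S_w)^+\}&\text{otherwise, in which case }x\le l_w.\end{cases}$$
Then $H_k=0$ if $\tau>w$. By the central limit theorem, $\mathbb E_0[H_k\mid\mathcal F_{v_k}]\ge\kappa$ if $j_0$ is large enough, where $\mathcal F_t$ is the history up to time $t$. Consider
$$X=\sum_{k\text{ selected}}\big(H_k-\mathbb E_0[H_k\mid\mathcal F_{v_k}]\big).$$
If $\tau>v_m$ and the exceptional event does not occur, then $X\le J-\kappa m/40\le-\kappa m/80$.

Reveal the outcomes one at a time. The conditional expectation of the $k$-th term of $X$ changes only between times $v_k$ and $w$, and by at most $2^{-j}$ per step. At each step, at most one term per level changes. So the martingale increment has a predictable bound equal to twice the largest $2^{-j}$ among these terms. The squares of these bounds sum to at most $20m$, because each term changes for at most $5\cdot4^j$ steps.

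Azuma's inequality now gives $\Pr_0[\tau>v_m]\le2e^{-\kappa m}\le\delta/2$. □

**Proof of Theorem 9(b).** By Lemma 10(a), some mixture of the rules $\tau_c$ and $0$ has mean at most $q$ and error at most $\rho(q)+\epsilon$. By the Fact, each of these rules continues on an interval of values of $S_t$ at each time.

Put $T=\lceil q/\epsilon\rceil$ and $\ell=\ln(T/\epsilon)$. Make each rule also stop at time $T$, and as soon as $t\ge1$ and $|S_t|\ge\sqrt{2\ell t}$. The first change adds at most $\epsilon$ to the error of the mixture. So does the second: for every $\theta$, the walk reaches this threshold with the wrong sign by time $T$ with probability at most $Te^{-\ell}=\epsilon$. The modified rules have the form required by Lemma 12.

For every $\theta$, the likelihood ratio against fair coins at $(t,s)$ with $t\ge1$ is at most $\exp(s^2/t)$. One step at most doubles it. So it is at most $2e^{2\ell}$ at the stopping time $\tau$.

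Apply Lemma 12 with $\delta=\epsilon e^{-2\ell}/(2T)$. Its failure event is determined by time $\tau$, and therefore has probability at most $\epsilon/T$ under the prior. Stop after the first batch that reaches $\tau$, or after the allotted $O(\ln^2(q/\epsilon))$ batches. The resulting rule is bounded by $T$, has mean at most $q+\epsilon$, and has error at most $\rho(q)+4\epsilon$. Lemma 10(b) and (1) complete the proof after rescaling $\epsilon$. □

## 5 Conclusion and Future Work

For uniform priors and large budgets, the cap used by Peng et al. can be improved only by its logarithmic factors. Their grid and their groups can be improved polynomially, to $\Theta(\epsilon^{-2/3})$ points and $\Theta(\epsilon^{-2})$ arms, and no further. In the worst case over common Beta priors, the grid size cannot be reduced below order $\epsilon^{-1}$.

Two questions about rounds remain open. We do not know the right exponent for two arms, and our lower bound of $\epsilon^{-1/3}$ may be weakened by the concentrated prior that its proof requires. We also do not know whether polynomially many rounds are ever needed under the uniform prior.
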